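\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bw}{{\bf w}}

\begin{document}

\title{Control sets of planar linear systems with nonreal eigenvalues. A short proof.}
\author{Claude}
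\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the classification, due to Ayala, Da Silva and Mamani, of the control sets of a linear system on $\R^2$ with nonreal eigenvalues and one input ranging over a compact interval. When the trace is nonzero, the region they describe is filled by scaled copies of its boundary, each a periodic orbit, and one monotonicity formula shows that no control set leaves it.
\end{abstract}

\section{Introduction}

Fix a real $2\times 2$ matrix $A$ with eigenvalues $\lambda\pm i\mu$, $\mu>0$, a nonzero vector $\eta\in\R^2$ and an interval $\Omega=[u^-,u^+]$, $u^-<u^+$. These data define the linear control system
\begin{equation}
\dot v=Av+u\eta,\qquad u\in\Omega. \tag{$\Sigma_{\R^2}$}
\end{equation}
Its control sets are the maximal sets in which the state can be kept forever and can be steered from any point arbitrarily close to any other.

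Ayala, Da Silva and Mamani \cite[Theorems 3.3, 3.5 and 3.8]{ADM} found all of them; for real eigenvalues see \cite{ADR}. Write $\varphi$ for the solutions of $\Sigma_{\R^2}$. When $\tr A\neq0$, put
$$q:=\rme^{\pi\lambda/\mu},\qquad P^{\pm}:=\frac{qu^{\mp}-u^{\pm}}{1-q}\,A^{-1}\eta .$$
Then
\begin{equation}\label{orbit}
\OC:=\left\{\varphi(s,P^+,u^-),\; 0\le s\le \frac{\pi}{\mu}\right\}\cup\left\{\varphi(s,P^-,u^+),\; 0\le s\le\frac{\pi}{\mu}\right\}
\end{equation}
is a periodic orbit which bounds a compact region $\CC$. Their theorem says that $\CC$ is the only control set if $\tr A<0$, that $\inner\CC$ and $\OC$ are the only two if $\tr A>0$, and that the system is controllable if $\tr A=0$. The position of $0$ relative to $\Omega$ plays no role. The purpose of this article is to give a simpler proof of this whole statement.

In \cite{ADM}, the invariance of $\CC$ comes from minimizing a function of two variables attached to a pair of spirals, controllability in $\inner\CC$ from intersecting spirals, and uniqueness from a further estimate on the distance to $\CC$. A second route can be assembled from the general theory. Once $\Omega$ is centered, the control set with nonempty interior is expressed through the reachable and null controllable sets of the origin, which are open and convex; see \cite[Example 3.2.16]{CK}, \cite[Section 3.6]{Sontag} and \cite[Theorem 2.16]{CSV}. The boundaries of such sets have been computed by means of extremal controls, and the curve $\OC$ is known in that setting \cite{HL}, \cite{HLQ}, \cite{ABZK}. This route rests on local controllability, on supporting lines of reachable sets and on a passage to infinite time. Control sets with empty interior then need a separate argument.

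Our proof uses none of these steps. It is based on two observations.
\begin{itemize}
\item Shrinking $\OC$ toward its center gives again a periodic orbit, since one only has to shrink the control. These orbits fill $\CC$, and exact controllability in $\inner\CC$ reduces to one linear equation for the amplitude of a square wave.
\item There is an explicit convex function $V$ such that $\rme^{-\lambda s}V$ is monotone along every solution, as one differentiation shows. On $\OC$, this monotonicity forces $V=0$. The convexity of $\CC$, its invariance and the absence of other control sets all follow.
\end{itemize}
Both signs of the trace are covered by the same formulas, all controls are piecewise constant, and no result from control theory is quoted in the proofs. Remarks \ref{credit1} and \ref{credit2} say which ideas are borrowed.

The last section recovers, from the same description of $\CC$, its continuous dependence on $\Omega$ and controllability when $\Omega$ is an unbounded interval.

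\bigskip

{\bf Notations:} The interior, closure and boundary of a set $X$ are written $\inner X$, $\overline X$ and $\partial X$. A piecewise constant function has finitely many jumps in each bounded interval. The eigenvalues of $A$ are nonreal throughout.

\section{Geometry of square-wave solutions in $\C$}

This section deals with the model equation
\begin{equation}\label{model}
\dot z=a(z-\omega),\qquad z\in\C,\quad \omega\in[-1,1],\quad a=\kappa+i,\quad\kappa\in\R,
\end{equation}
to which $\Sigma_{\R^2}$ will be reduced, with $\kappa=\lambda/\mu$. Let $\psi(t,z,\omega)$ be its solution with value $z$ at $t=0$, for a piecewise constant control $\omega:\R\to[-1,1]$. If $\omega$ is constant and $q=\rme^{\pi\kappa}$, then
\begin{equation}\label{half}
\psi(t,z,\omega)=\rme^{at}(z-\omega)+\omega,\qquad\mbox{so that}\qquad \psi(\pi,z,\omega)=-qz+(1+q)\omega .
\end{equation}
The {\it square wave} $\bw$ is the $2\pi$-periodic control equal to $-1$ on $[0,\pi)$ and to $1$ on $[\pi,2\pi)$. It satisfies $\bw(t+\pi)=-\bw(t)$ and $\bw(t)\sin t=-|\sin t|$.

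For the rest of the section let $\kappa\neq0$, and put
$$p:=\frac{1+q}{1-q},\qquad \gamma(t):=\psi(t,p,\bw),\qquad \Gamma:=\gamma(\R).$$
By (\ref{half}), $\gamma(\pi)=-p$. Hence $\gamma(t+\pi)=-\gamma(t)$ for all $t$, as both sides solve the same initial value problem. By linearity,
\begin{equation}\label{scaled}
\psi(t,z,r\bw)=r\gamma(t)+\rme^{at}(z-rp),\qquad |r|\le1 .
\end{equation}
In particular, {\it $r\gamma$ is a $2\pi$-periodic solution of (\ref{model}) whenever $|r|\le 1$.}

\begin{definition}
For $t\in\R$ and $z\in\C$, set
$$g(t,z):=\kappa\,\im\frac{\rme^{-it}(z-\gamma(t))}{a}\qquad\mbox{ and }\qquad V(z):=\max_{t\in\R}g(t,z).$$
\end{definition}

The maximum exists because $g$ is continuous and periodic in $t$. The functions $g(t,\cdot)$ are real affine with a common Lipschitz constant, so $V$ is convex and continuous.

\begin{proposition}\label{key}
Let $\kappa\ne0$.
\begin{itemize}
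\item[(a)] For every $z\in\C$, every control $\omega$ and every $s\geq0$,
$$V(\psi(s,z,\omega))\le\rme^{\kappa s}V(z)\;\mbox{ if }\kappa<0,\qquad V(\psi(s,z,\omega))\ge\rme^{\kappa s}V(z)\;\mbox{ if }\kappa>0 .$$
\item[(b)] The set $K:=\{V\le0\}$ is compact and convex, with
$$\inner K=\{V<0\}=\bigcup_{0\le r<1}r\Gamma\qquad\mbox{ and }\qquad\partial K=\{V=0\}=\Gamma .$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose $\tau$ with $V(z)=g(\tau,z)$, and let $y(t):=\psi(t-\tau,z,\omega)$. This is a solution for the shifted control $\tilde\omega(t):=\omega(t-\tau)$. Away from the switching times,
$$\frac{d}{dt}\,\frac{\rme^{-at}(y(t)-\gamma(t))}{a}=\rme^{-at}\bigl(\bw(t)-\tilde\omega(t)\bigr).$$
Taking imaginary parts and multiplying by $\kappa$ gives
\begin{equation}\label{derivative}
\frac{d}{dt}\Bigl[\rme^{-\kappa t}g(t,y(t))\Bigr]=\kappa\,\rme^{-\kappa t}\bigl(|\sin t|+\tilde\omega(t)\sin t\bigr).
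\end{equation}
The last factor is nonnegative because $|\tilde\omega|\le1$. Integrating from $\tau$ to $\tau+s$ and using $V\geq g(\tau+s,\cdot)$, we get
\begin{equation}\label{mono}
V(\psi(s,z,\omega))\ge\rme^{\kappa s}V(z)\qquad\mbox{ whenever }\;\kappa s>0,
\end{equation}
and the inequality is strict if $\omega\equiv0$. For $\kappa>0$ this is (a). For $\kappa<0$ and $s>0$, apply (\ref{mono}) with time $-s$ to the same trajectory, starting from its endpoint.

(b) Take $s=\pm2\pi$ with $\kappa s>0$, so that $\rme^{\kappa s}>1$. On the periodic solution $\gamma$, inequality (\ref{mono}) reads $V(\gamma(t))\geq\rme^{\kappa s}V(\gamma(t))$, hence $V(\gamma(t))\le0$. As $g(t,\gamma(t))=0$, it follows that $V(\gamma(t))=0$. On the zero solution, the strict form of (\ref{mono}) gives $V(0)<0$. The convex function $r\mapsto V(r\gamma(t))$ is thus negative at $0$ and zero at $1$. Therefore
\begin{equation}\label{sign}
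V(r\gamma(t))\;\mbox{ has the sign of }\;r-1\qquad\mbox{ for all }r\geq0,\; t\in\R .
\end{equation}

Every $z\in\C$ has the form $r\gamma(t)$ with $r\geq0$. Indeed, $\im(\bar z\gamma(t))$ takes opposite values at $t=0$ and $t=\pi$, so it vanishes at some $t$. We have $\gamma(t)\neq0$ because $V(0)<0$. So $z$ is a real multiple of $\gamma(t)$, and hence a nonnegative multiple of $\gamma(t)$ or of $\gamma(t+\pi)$.

Now (\ref{sign}) gives the stated descriptions of $\{V<0\}$ and $\{V=0\}$, and shows that the convex set $K=\bigcup_{0\le r\le1}r\Gamma$ is compact. The set $\{V<0\}$ is open, while $\gamma(t)$ is the limit of the points $r\gamma(t)\notin K$ as $r\downarrow1$. This identifies $\inner K$ and $\partial K$.
\end{proof}

\begin{remark}\label{credit1}
Formula (\ref{derivative}) is the classical pairing of a trajectory with a solution of the adjoint equation \cite{PBGM}, which also underlies the extremal controls of \cite{HL}, \cite{HLQ}. Those works start from a reachable set and determine its boundary. Here we start from the curve, and its periodicity spares us any study of reachable sets and any direct check that the curve is convex.
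\end{remark}

\section{Planar linear control systems}

Let $\UC$ be the set of piecewise constant functions ${\bf u}:\R\to\Omega$, and let $\varphi(s,v,{\bf u})$ be the corresponding solution of $\Sigma_{\R^2}$ with value $v$ at $s=0$. The {\it positive} and {\it negative orbits} of $v$ are
$$\OC^{\pm}(v):=\{\varphi(\pm s,v,{\bf u}),\; s\geq0,\;{\bf u}\in\UC\}.$$
Controls can be shifted and concatenated. In particular, $v'\in\OC^-(v)$ if and only if $v\in\OC^+(v')$.

\begin{definition}\label{control}
A nonempty set $D\subset\R^2$ is a control set if it is maximal among the sets with the following two properties:
\begin{itemize}
\item[(C1)] each $v\in D$ has a control ${\bf u}\in\UC$ with $\varphi(s,v,{\bf u})\in D$ for all $s\geq0$;
\item[(C2)] $D\subset\overline{\OC^+(v)}$ for each $v\in D$.
\end{itemize}
The system is controllable if $\R^2$ is a control set.
\end{definition}

We first bring $\Sigma_{\R^2}$ to the form (\ref{model}). With $v(u):=-uA^{-1}\eta$, the system reads $\dot v=A(v-v(u))$. By the Cayley--Hamilton theorem, $J:=(A-\lambda I)/\mu$ satisfies $J^2=-I$. Write $\Omega=[m-h,m+h]$ and define
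\begin{equation}\label{chart}
\Phi:\C\to\R^2,\qquad \Phi(x+iy):=v(m)+(xI+yJ)\,v(h).
\end{equation}
This is an affine bijection, since $v(h)\neq0$ and $J$ has no real eigenvector. Its linear part carries multiplication by $\lambda+i\mu$ to $A$, and $\Phi(\omega)=v(m+h\omega)$ for real $\omega$. Hence the substitution
$$v=\Phi(z),\qquad u=m+h\omega,\qquad t=\mu s$$
turns $\Sigma_{\R^2}$ into (\ref{model}), where $\kappa=\lambda/\mu$ has the sign of $\tr A$. It preserves orbits and control sets, so from now on we identify the two systems.

\subsection{The control set with interior points}

We treat zero and nonzero trace in turn. In both cases the steering is done by a square wave of suitable amplitude.

\subsubsection{The case of zero trace}

\begin{theorem}\label{zero}
If $A$ has nonreal eigenvalues and $\tr A=0$, then $\OC^+(v)=\R^2$ for every $v\in\R^2$. In particular, $\Sigma_{\R^2}$ is controllable.
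\end{theorem}

\begin{proof}
Here $a=i$ and $q=1$. By (\ref{half}), the control $0$ rotates the plane about the origin, and one period of the control $\rho\bw$, $|\rho|\le1$, translates it by $4\rho$. To go from $z$ to $\zeta$, rotate $z$ to $|z|$, move to $|\zeta|$ by finitely many such translations, and rotate to $\zeta$.
\end{proof}

\subsubsection{The case of nonzero trace}

We have
$$\Phi(\pm p)=v(m\pm ph)=v\left(\frac{u^{\pm}-qu^{\mp}}{1-q}\right)=P^{\pm},$$
and $\omega=\pm1$ corresponds to $u=u^\pm$. So the set $\OC$ in (\ref{orbit}) is the periodic orbit $\Gamma$. By Proposition \ref{key}(b), it is the boundary of the compact convex set $K$, which has interior points. Thus $\OC$ is a simple closed curve, and the closed region that it bounds is $\CC=K$.

\begin{proposition}\label{steer}
Let $z$ be any point of the plane. Then $\inner\CC\subset\OC^+(z)$ if $\tr A<0$, and $\inner\CC\subset\OC^-(z)$ if $\tr A>0$. In both cases, any point of $\inner\CC$ can be steered exactly to any other in positive time.
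\end{proposition}

\begin{proof}
Let $\zeta\in\inner\CC$, so that $\zeta\in r\Gamma$ with $0\le r<1$. We move forward in time if $\kappa<0$ and backward if $\kappa>0$. Within half a turn, the control $0$ takes $z$ to a real point, which we write as $xp$. Choose $T\in2\pi\Z$ with $\kappa T<0$ and with $\epsilon:=\rme^{\kappa T}$ so small that
$$\rho:=\frac{r-\epsilon x}{1-\epsilon}\in[-1,1].$$
By (\ref{scaled}),
$$\psi(T,xp,\rho\bw)=\rho p+\epsilon(x-\rho)p=rp .$$
From $rp$, the periodic solution $r\gamma$ reaches $\zeta$ in either direction of time. The last assertion follows by taking $z\in\inner\CC$.
\end{proof}

\begin{theorem}\label{exist}
Suppose that $A$ has nonreal eigenvalues.
\begin{enumerate}
\item If $\tr A<0$, then $\CC$ is a control set of $\Sigma_{\R^2}$.
\item If $\tr A>0$, then $\inner\CC$ is a control set of $\Sigma_{\R^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sets are unions of periodic orbits $r\Gamma$, so they satisfy (C1). They satisfy (C2) by Proposition \ref{steer}, because $\inner\CC$ is dense in $\CC$.

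For maximality, observe that a set with property (C2) lies inside every closed, positively invariant set that it meets. By Proposition \ref{key}, if $\kappa<0$ then $\CC=\{V\le0\}$ is closed and positively invariant, so no larger set has (C2). If $\kappa>0$, then $\{V\geq0\}$ is closed and positively invariant. It is the complement of $\inner\CC$, so no set larger than $\inner\CC$ has (C2).
\end{proof}

\subsection{The complete list of control sets}

It remains to find the other control sets, including those with empty interior. The function $V$ confines them to $\CC$.

\begin{lemma}\label{confine}
If $\tr A\neq0$, every nonempty set $D$ with properties (C1) and (C2) is contained in $\CC$.
\end{lemma}

\begin{proof}
The continuous function $W:=\max\{V,0\}$ also satisfies the inequalities of Proposition \ref{key}(a). Hence on $\overline{\OC^+(z)}$ we have $W\le W(z)$ if $\kappa<0$, and $W\geq W(z)$ if $\kappa>0$. Applying (C2) to two points of $D$, in both orders, we see that $W$ equals a constant $c\geq0$ on $D$. By (C1), some solution stays in $D$ for one unit of time. This gives $c\le\rme^{\kappa}c$ if $\kappa<0$, and $c\geq\rme^{\kappa}c$ if $\kappa>0$. In either case $c=0$, that is, $D\subset\CC$.
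\end{proof}

\begin{theorem}\label{all}
Suppose that $A$ has nonreal eigenvalues.
\begin{enumerate}
\item If $\tr A<0$, then $\Sigma_{\R^2}$ has exactly one control set, namely $\CC$.
\item If $\tr A>0$, then $\Sigma_{\R^2}$ has exactly two control sets, namely $\inner\CC$ and $\OC=\partial\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Theorem \ref{exist}, Lemma \ref{confine} and maximality. Let $\tr A>0$, and let $D$ have properties (C1) and (C2). If $D$ misses $\{V\geq0\}$, then $D\subset\inner\CC$. Otherwise $D$ lies in this closed, positively invariant set, and Lemma \ref{confine} gives $D\subset\{V=0\}=\OC$. The disjoint sets $\inner\CC$ and $\OC$ both have (C1) and (C2), the latter because it is a periodic orbit. They are therefore exactly the maximal sets with these properties.
\end{proof}

\begin{remark}\label{credit2}
The idea of excluding further control sets by an exponential estimate is taken from \cite[Lemma 3.7]{ADM}. There the estimate concerns the distance to $\CC$ and is deduced from the invariance of $\CC$. Here it comes first and yields the invariance. Periodic solutions for periodic controls are also a standard tool for control sets of hyperbolic systems, see \cite{CSS}. What shortens the present proof is that the single family $r\bw$ already produces every point of $\CC$.
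\end{remark}

\section{Remarks on the dependence on the control range}

We close with the consequences noted in \cite[Section 4]{ADM}. Let $\tr A\neq0$, write $\CC_{m,h}$ for the region associated with the range $[m-h,m+h]$, and put $\CC_*:=\CC_{0,1}$. The set $K$ depends only on $\kappa$, so (\ref{chart}) gives
$$\CC_{m,h}=v(m)+h\,\CC_* .$$
As $\CC_*$ is compact, $\CC_{m,h}$ depends continuously on $(m,h)\in\R\times(0,+\infty)$ in the Hausdorff metric.

\begin{proposition}
If $A$ has nonreal eigenvalues, $\eta\neq0$ and $\Omega$ is replaced by an unbounded interval, then $\Sigma_{\R^2}$ is controllable.
\end{proposition}

\begin{proof}
By Theorem \ref{zero} we may assume $\tr A\neq0$. Fix $\alpha\in\Omega$. For a suitable sign $\sigma=\pm1$, the interval with midpoint $\alpha+\sigma h$ and half-length $h$ lies in $\Omega$ for all $h>0$. Its region is
$$\CC_{\alpha+\sigma h,\,h}=v(\alpha)+h\,\bigl(\CC_*-v(-\sigma)\bigr).$$
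Since $|p|>1$ and $\pm p\in\Gamma$, the points $\pm1$ lie in $\inner K$. Thus $v(-\sigma)\in\inner\CC_*$, and any two given points belong to the interior of the above region when $h$ is large. By Proposition \ref{steer}, each can be steered to the other.
\end{proof}

\end{document}
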